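\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The smallest eigenvalue of the Gaussian kernel matrix\\ for noisy data in high dimensions: a Poisson staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest eigenvalue of the Gaussian kernel matrix of noisy data has been used to measure the noise and to restore the noiseless matrix. This use has been justified when the number $n$ of samples is fixed and the noiseless matrix has a singular limit. We find the almost sure limit of the smallest eigenvalue when $n$ grows at any polynomial rate in the dimension $d$. The signals may have any compactly supported limiting distribution in a Hilbert space, and the noise need not be Gaussian. For $d^{k-1}\ll n\ll d^k$, the limit is the probability that a Poisson variable is at least $k$, whatever the signals are. For $n$ proportional to $d^k$, it is given by a variational formula involving the signal distribution. It always equals the left end of the limiting spectral distribution, which we also determine. The Schur complement arising from partial noise is treated as well. As a consequence, the estimators based on these eigenvalues are strongly consistent, with no rank deficiency, exactly when $n=o(d)$. The main tool is a sharp lower bound for the Gram matrix of independent random vectors that needs concentration of only one bilinear form. The limit theorem extends to unequal noise levels and to all continuous radial kernels that are positive definite in every dimension.
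\end{abstract}

\noindent
{\em Keywords}: Gaussian kernel, smallest eigenvalue, random matrices, partial noise, strong consistency

\noindent
{\em MSC}: 60B20, 15A18, 62H12, 65F15

\section{Introduction}
The large eigenvalues of a kernel matrix drive spectral methods of data analysis. Its small eigenvalues govern the stability of interpolation and the error of low rank approximation. The subject of this paper is the bottom of the spectrum for high dimensional data in which signal and noise have comparable size.

For $\vec x_1,\ldots,\vec x_n\in\R^d$ and a scale $c_d>0$, the Gaussian kernel matrix is
\begin{align*}
[K(\vec x_1,\ldots,\vec x_n)]_{ij}=\exp\left(-\frac{\|\vec x_i-\vec x_j\|^2}{c_d}\right),
\end{align*}
and $\lambda_1$ denotes its smallest eigenvalue. We write $I$ for an identity operator, $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_1$ for the trace norm, and $\preceq$ for the semidefinite order. The operator $h\mapsto\ip{f}{h}f$ is written $ff^*$. All Hilbert spaces are real and separable.

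Suppose that $\vec x_i=\vec s_i+\vec\xi_i$, where the noise $\vec\xi_i$ has average variance $\bar\sigma^2$ per coordinate. Let $c_d/d\to\gamma$ and $\theta=2\bar\sigma^2/\gamma$. El Karoui~\cite{KarouiInfo} showed that the noise asymptotically multiplies the off-diagonal entries by $e^{-\theta}$. Aishima~\cite{Aishima} deduced that $\lambda_1\to1-e^{-\theta}$ if $n$ is fixed and the noiseless matrix has a singular limit. This yields a strongly consistent estimator of the noiseless matrix, and a Schur complement does the same when only some of the vectors are noisy. However, a Gaussian kernel matrix is singular only if two of its points coincide. Remark~1 of~\cite{Aishima} therefore points to the case $n\to\infty$, in which the noiseless matrix becomes nearly singular by itself, and leaves that case untreated. Entrywise approximation cannot settle it, because errors of size $d^{-1/2}$ in $n^2$ entries can move $\lambda_1$ by a constant.

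We solve this problem for every polynomial growth rate of $n$. Let $p_j=e^{-\theta}\theta^j/j!$ be the Poisson weights. Theorem~\ref{thm:main} states that, with probability one,
\begin{align}\label{eq:intro}
\lambda_1\longrightarrow
\begin{cases}
p_k+p_{k+1}+p_{k+2}+\cdots & \text{if } d^{k-1}\ll n\ll d^k,\\
p_k\,e_k(\alpha)+p_{k+1}+p_{k+2}+\cdots & \text{if } k!\,n/d^k\to\alpha\in(0,\infty),
\end{cases}
\end{align}
for each $k\ge1$. The function $e_k$, defined in \eqref{eq:ek}, falls from $1$ to $0$. Thus $\lambda_1$ loses one Poisson weight each time $n$ passes a power of $d$, and the signals affect only the shape of the descent. The value $1-e^{-\theta}$ is the top step of this staircase.

The closest earlier results concern data without a strong signal. El Karoui~\cite{KarouiSpec} linearized the kernel matrix for $n\asymp d$. Between integer powers of $d$, the high degree part of a kernel matrix is known to act as a multiple of the identity~\cite{GMMM,MMM}; see also~\cite{LRZ}. This is the mechanism behind the flat parts of \eqref{eq:intro}. For $n\asymp d^k$ and isotropic data, the limiting spectral distribution of inner product kernels was found in~\cite{LuYau,Mis,DLMY}, and Kogan, Nandy and Huang~\cite{KNH} obtained extreme eigenvalues for data with i.i.d.\ entries. With a signal, the approximation in~\cite{KarouiInfo} describes eigenvalues of order $n$, and Ding and Wu~\cite{DingWu} studied spiked signals for $n\asymp d$. To our knowledge, the limit of $\lambda_1$ for a general signal distribution was not known even for $n\asymp d$. A signal as strong as the noise is not a low rank perturbation of the kernel matrix. It enters through a Hadamard product and changes both the bulk and its edge.

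The main difficulty is to exclude eigenvalues to the left of the bulk. The Bai--Yin theorem~\cite{BaiYin} requires independent entries, and its extension in~\cite{CT} concerns identically distributed isotropic vectors. The sharp inequalities of~\cite{BBvH,BvH} require Gaussian matrices or independent summands of small norm. Our feature vectors are unit vectors with dependent coordinates and different covariances. Theorem~\ref{thm:gram} gives a lower bound for such vectors, with a short and self-contained proof. The form of the bound is modelled on Lehner's formula for free operators~\cite{Lehner} and its version for singular values~\cite{PvH}.

Section~\ref{sec:setting} states the model and defines the limit. Section~\ref{sec:gram} proves the general lower bound, and Section~\ref{sec:main} proves \eqref{eq:intro}. Partial noise and estimation are treated in Section~\ref{sec:partial}, and other kernels in Section~\ref{sec:radial}. Section~\ref{sec:conclusion} closes the paper.

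\section{Problem setting for a growing number of samples}\label{sec:setting}
We observe $\vec x_i=\vec s_i+\vec\xi_i\in\R^d$ for $i=1,\ldots,n$, where $n=n(d)\to\infty$. Limits are taken as $d\to\infty$, possibly along a subsequence. No relation between the noise at different values of $d$ is assumed.

\begin{assumption}\label{as:s}
The signals are deterministic. There are a compact subset $\mathcal M$ of a Hilbert space $\mathcal U$ and points $u_1,u_2,\ldots\in\mathcal M$ such that $n^{-1}\sum_{i\le n}\delta_{u_i}$ converges weakly to a probability measure $\pi$ with support $\mathcal M$, and
\begin{align*}
\max_{i,j\le n}\left|\frac{\|\vec s_i-\vec s_j\|^2}{d}-\|u_i-u_j\|^2\right|\to0 .
\end{align*}
\end{assumption}

This covers finitely many clusters and samples from a compact manifold. It also covers infinite dimensional signals. For instance, the $u_i\in L^2[0,1]$ may be drawn independently from any distribution on a bounded set of Lipschitz functions, with $\vec s_i$ listing the values of $u_i$ on a uniform grid.

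\begin{assumption}\label{as:xi}
The entries $\xi_{ia}$ $(i\le n,\ a\le d)$ of the noise vectors are independent, with mean zero and variances $\sigma_a^2$. Their moments of each order are bounded uniformly in $i,a,d$. The empirical distribution of $\sigma_1^2,\ldots,\sigma_d^2$ converges weakly to a law with mean $\bar\sigma^2>0$.
\end{assumption}

\begin{assumption}\label{as:c}
$c_d/d\to\gamma\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:n}
For some integer $k\ge1$, we have $n/d^{k-1}\to\infty$ and $k!\,n/d^k\to\alpha\in[0,\infty)$.
\end{assumption}

The case $\alpha=0$ is the range $d^{k-1}\ll n\ll d^k$. Every sequence $n\to\infty$ bounded by a power of $d$ has a subsequence satisfying Assumption~\ref{as:n}.

We now define the limit. Let $\theta$ and $p_j$ be as in the introduction. Let $W$ be the product of $k$ independent variables drawn from the limiting law of $\sigma_a^2/\bar\sigma^2$. Then $W$ is bounded and $\E W=1$, and $W=1$ for equal variances. Choose a Hilbert space $\mathcal F$ and a map $\phi:\mathcal U\to\mathcal F$ with
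\begin{align*}
\ip{\phi(u)}{\phi(u')}=\exp(-\|u-u'\|^2/\gamma),\qquad\text{and put}\quad \varphi_j(u)=\sqrt{p_j}\,\phi(u).
\end{align*}
For a bounded operator $L\succeq0$ on $\mathcal F$ and a continuous function $t:\mathcal M\to(0,\infty)$, let
\begin{align}
V(u,L)&=\sum_{j>k}\|\varphi_j(u)\|^2+\E\left[W\ip{\varphi_k(u)}{(I+\alpha WL)^{-1}\varphi_k(u)}\right],
\qquad L_t=\int t\,\varphi_k\varphi_k^*\,d\pi,\label{eq:V}\\
\Lambda&=\sup_t\ \min_{u\in\mathcal M}\left\{V(u,L_t)-\frac1{t(u)}\right\}.\label{eq:Lambda}
\end{align}
The functions $V(\cdot,L)$ are equicontinuous, and $V$ is Lipschitz in $L$, uniformly in $u$. Replacing $t$ by $t/p_k$ gives $\Lambda=p_ke_k(\alpha)+\sum_{j>k}p_j$, where
\begin{align}\label{eq:ek}
e_k(\alpha)=\sup_t\ \min_{u\in\mathcal M}\left\{\E\left[W\Big\langle\phi(u),\Big(I+\alpha W\!\int t\,\phi\phi^*d\pi\Big)^{-1}\phi(u)\Big\rangle\right]-\frac1{t(u)}\right\}.
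\end{align}

\begin{proposition}\label{prop:e}
Let $\kappa_1,\kappa_2,\ldots$ be the eigenvalues of $\int\phi\phi^*d\pi$. The function $e_k$ is nonincreasing, and
\begin{align*}
\max\left\{0,\,1-2\sqrt{\alpha\E W^2}\right\}\le e_k(\alpha)\le\E\sum_j\frac{W\kappa_j}{1+\alpha W\kappa_j}.
\end{align*}
In particular, $e_k(0)=1$, $e_k(\alpha)<1$ for $\alpha>0$, and $e_k(\alpha)\to0$ as $\alpha\to\infty$.
\end{proposition}
\begin{proof}
Monotonicity is clear. For constant $t$, the expression in braces is at least
\[
\E[W/(1+\alpha tW)]-1/t\ge\max\{0,1-\alpha t\E W^2\}-1/t .
\]
Optimizing in $t$ gives the lower bound. If the minimum in \eqref{eq:ek} is positive, then $t>1$ everywhere, because the expectation is at most $1$. In that case drop $-1/t$, replace $t$ by $1$ in the operator, and average over $\pi$. This gives the upper bound. The last claims follow from $\sum_j\kappa_j=1$.
\end{proof}

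\section{Lower bound for the smallest eigenvalue of a Gram matrix of independent vectors}\label{sec:gram}
This section is independent of the kernel model. Let $f_1,\ldots,f_n$ be independent random vectors in a Hilbert space $\mathcal H$, with $\|f_i\|\le1$. Put
\begin{align*}
m_i=\E f_i,\qquad g_i=f_i-m_i,\qquad C_i=\E g_ig_i^*,\qquad K=[\ip{f_i}{f_j}]_{i,j\le n}.
\end{align*}
Let $\E_i$ denote integration over $f_i$ alone, and let $D_i=1-\E_i$. The $D_i$ are commuting orthogonal projections on $L^2$. We say that a random variable $v$ has \emph{order at most $r$} if it is a sum of bounded functions, each depending on at most $r$ of the $f_i$. In the Hoeffding decomposition, $\sum_jD_j$ multiplies each component by the number of its variables. Hence
\begin{align}\label{eq:order}
\sum_j\E(D_jv)^2\le r\,\E v^2\qquad\text{if $v$ has order at most $r$.}
\end{align}

The next identity is a form of the Skorokhod isometry on product spaces; see~\cite{DH}.

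\begin{lemma}\label{lem:iso}
Let $y_i$ be a bounded $\mathcal H$-valued function of $f_i$, and let $v_i$ be a bounded real function of $f_1,\ldots,f_n$. Put $h_i=\E_i(v_iy_i)$ and $z=\sum_i(v_iy_i-h_i)$. For every deterministic bounded operator $B$,
\begin{align*}
\E\ip{z}{Bz}=\sum_i\E\left[v_i^2\ip{y_i}{By_i}-\ip{h_i}{Bh_i}\right]+\sum_{i\ne j}\E\left[(D_jv_i)(D_iv_j)\ip{y_i}{By_j}\right].
\end{align*}
\end{lemma}
\begin{proof}
Expand $z=\sum_iD_i(v_iy_i)$. The diagonal terms give the first sum. For $i\ne j$, self-adjointness and commutativity give
\[
\E\ip{D_i(v_iy_i)}{BD_j(v_jy_j)}=\E\ip{D_j(v_iy_i)}{BD_i(v_jy_j)} .
\]
Finally, $D_j(v_iy_i)=(D_jv_i)y_i$, since $y_i$ does not depend on $f_j$.
\end{proof}

\begin{theorem}\label{thm:gram}
Let $t_1,\ldots,t_n>0$ and $0<\eta<1$, and define
\begin{align*}
B=\Big(I+\sum_j(t_j+\eta)C_j+\frac2\eta\sum_jm_jm_j^*\Big)^{-1},\qquad b=\min_i\Big\{\tr(C_iB)-\frac1{t_i}\Big\}.
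\end{align*}
Suppose that, for all $i$ and $j$, including $i=j$,
\begin{align}\label{eq:hyp}
\|C_i\|\le\varepsilon,\qquad \Prob\left(\left|\ip{g_i}{Bg_j}-\E\ip{g_i}{Bg_j}\right|>\varepsilon\right)\le\delta .
\end{align}
Then, for every integer $r\ge1/\eta$,
\begin{align*}
\Prob\left(\lambda_{\min}(K)<b-2\eta-(r+3)\varepsilon-(12n)^{2r+3}\delta\right)\le8n\exp\left(-\sqrt{\eta r/2}\right).
\end{align*}
\end{theorem}
\begin{proof}
Let $\Gamma=(I+\eta\sum_j\E f_jf_j^*)^{-1}$ and $H=[\ip{f_i}{\Gamma f_j}]$. Since $0\preceq H\preceq K\preceq nI$, it suffices to treat $H$. We first bound $\E\,v^\top Hv$ from both sides, for a random vector $v\in\R^n$ whose entries have order at most $r+1$ and absolute value at most $M$.

\emph{Lower bound.} Take $y_i=g_i$ in Lemma~\ref{lem:iso}, so that
\[
z=\sum_iv_if_i-\sum_iv_im_i-\sum_ih_i .
\]
At each sample point, $\ip{w}{h_i}^2\le\ip{w}{C_iw}\,\E_iv_i^2$ for all $w\in\mathcal H$. The Cauchy--Schwarz inequality gives
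\begin{align*}
\ip{w}{z}^2\le\Big(v^\top Hv+\eta\|v\|^2+\sum_i\frac{\E_iv_i^2}{t_i}\Big)\Big\langle w,\Big(\Gamma^{-1}+\frac1\eta\sum_im_im_i^*+\sum_it_iC_i\Big)w\Big\rangle .
\end{align*}
The last operator is at most $B^{-1}$. Choosing $w=Bz$ and then taking expectations, we obtain
\begin{align}\label{eq:zup}
\E\ip{z}{Bz}\le\E\,v^\top Hv+\sum_i\Big(\eta+\frac1{t_i}\Big)\E v_i^2 .
\end{align}

Next we bound the same quantity from below by Lemma~\ref{lem:iso}. We have $\ip{h_i}{Bh_i}\le\varepsilon\E_iv_i^2$ and $\E\ip{g_i}{Bg_i}=\tr(C_iB)\le1$. So the $i$th diagonal term is at least $(\tr(C_iB)-2\varepsilon)\E v_i^2-\delta M^2$. For $i\ne j$, the variable $\ip{g_i}{Bg_j}$ has mean zero and is bounded by $4$, and $|D_jv_i|\le2M$. By \eqref{eq:hyp} and \eqref{eq:order}, the off-diagonal sum has absolute value at most
\[
\varepsilon\sum_{i,j}\E(D_jv_i)^2+16n(n-1)\delta M^2\le(r+1)\varepsilon\,\E\|v\|^2+16n(n-1)\delta M^2 .
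\]
Comparison with \eqref{eq:zup} yields
\begin{align}\label{eq:low}
\E\,v^\top Hv\ge\big(b-\eta-(r+3)\varepsilon\big)\E\|v\|^2-16n^2\delta M^2 .
\end{align}

\emph{Upper bound.} Now use Lemma~\ref{lem:iso} with $y_i=f_i$ and the operator $\Gamma$. Then $\sum_iv_if_i=z+h$, where $h=\sum_ih_i$. The lemma and \eqref{eq:order} give $\E\ip{z}{\Gamma z}\le(r+2)\E\|v\|^2$. Also $\ip{w}{h}^2\le\eta^{-1}\ip{w}{\Gamma^{-1}w}\sum_i\E_iv_i^2$ for all $w$, so $\E\ip{h}{\Gamma h}\le\eta^{-1}\E\|v\|^2$. Since $r\ge1/\eta$ and $r\ge2$,
\begin{align}\label{eq:up}
\E\,v^\top Hv\le2(r+2+\eta^{-1})\E\|v\|^2\le6r\,\E\|v\|^2 .
\end{align}

\emph{Quadrature.} Let $\chi$ be the expected counting measure of the eigenvalues of $H$, plus Lebesgue measure on $[1,2]$. Its mass is $n+1$. Let $P$ be a real polynomial of degree at most $r$. The entries of $P(H)$ have order at most $r+1$, because $H_{ij}$ depends only on $f_i$ and $f_j$. They are bounded by $M=\max_{[0,n]}|P|$. Expansion in the Legendre polynomials of $[1,2]$ gives
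\[
M^2\le(r+1)^2(6n)^{2r}\int_1^2P^2dx\le(12n)^{2r}\int P^2d\chi .
\]
Apply \eqref{eq:low} and \eqref{eq:up} to the $n$ columns of $P(H)$ and add. Since $b\le1$, we get
\begin{align}\label{eq:rayleigh}
b'\int P^2d\chi\le\int xP(x)^2\,d\chi(x)\le6r\int P^2d\chi,\qquad b'=b-\eta-(r+3)\varepsilon-(12n)^{2r+3}\delta .
\end{align}
We may assume $b'>0$, as the theorem is trivial otherwise. The Gauss quadrature of $\chi$ with $r+1$ nodes has positive weights and is exact up to degree $2r+1$. Inserting its Lagrange basis polynomials in \eqref{eq:rayleigh} shows that all its nodes lie in $[b',6r]$. Therefore
\[
\int P^2d\chi\le(n+1)\max_{[b',6r]}P^2\qquad(\deg P\le r).
\]
Take $P(x)=T_r(1+(b'-x)/(3r))$, where $T_r$ is the Chebyshev polynomial. Then $|P|\le1$ on $[b',6r]$. For $x\le b'-\eta$,
\[
P(x)^2\ge\cosh^2\left(2r\operatorname{arsinh}\sqrt{\eta/(6r)}\right)\ge\tfrac14\exp\left(\sqrt{\eta r/2}\right).
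\]
Hence the expected number of eigenvalues of $H$ below $b'-\eta$ is at most $4(n+1)\exp(-\sqrt{\eta r/2})$.
\end{proof}

\begin{remark}
Let the $f_i$ be centered unit vectors in $\R^N$ with covariance $I/N$, and let $n/N\to\alpha<1$. Then $B$ is scalar, and the best value of $b$ tends to $(1-\sqrt\alpha)^2$ as $\eta\downarrow0$. So the Bai--Yin lower bound holds whenever, for some $c>0$, each pair satisfies $|\ip{f_i}{f_j}|\le n^{-c}$ outside probability $\exp(-n^c)$. Nothing else is required of the coordinates.
\end{remark}

\section{Asymptotic analysis of the Gaussian kernel matrix for polynomially many samples}\label{sec:main}
Assumptions~\ref{as:s}--\ref{as:n} are in force throughout this section. The constants $C,c>0$ do not depend on $d$, and all terms $o(1)$ are uniform in $i\le n$. After multiplying the data by a factor tending to $1$, we may assume $c_d=\gamma d$. We may also take $\mathcal U$ to be infinite dimensional.

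\subsection{Asymptotic structure of the feature vectors}
We first place signal and noise in orthogonal spaces. The subspace $E_0$ below is needed only in Section~\ref{sec:partial}.

\begin{lemma}\label{lem:embed}
Let $E_0\subset\R^d$ be a deterministic subspace of dimension $o(d)$. There is a deterministic affine isometry $\iota:\R^d\to\mathcal U\oplus\R^d$ that maps $E_0$ into $\mathcal U\oplus\{0\}$ and satisfies
\[
\E\big\|\iota(\vec x_i/\sqrt d)-(u_i,\vec\xi_i/\sqrt d)\big\|^2=o(1).
\]
\end{lemma}
\begin{proof}
Fix $N$, and let $E$ be the span of $E_0$ and $\vec s_1,\ldots,\vec s_N$. The Gram matrix of the vectors $(\vec s_i-\vec s_1)/\sqrt d$, $i\le N$, converges to that of the vectors $u_i-u_1$. By polar decomposition and continuity of the matrix square root, there is an affine isometry $\iota_0:E\to\mathcal U$ with $\max_{i\le N}\|\iota_0(\vec s_i/\sqrt d)-u_i\|\to0$. This remains true if $N\le n$ tends to infinity slowly enough, and we may keep $\dim E=o(d)$.

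With $\Pi_E$ the orthogonal projection onto $E$, put $\iota(\vec x)=(\iota_0(\Pi_E\vec x),\vec x-\Pi_E\vec x)$. The sequence $(u_j)$ is dense in $\mathcal M$, so each $u_i$ is within $o(1)$ of some $u_j$ with $j\le N$. Assumption~\ref{as:s} gives $\|\vec s_i-\vec s_j\|=o(\sqrt d)$ for this $j$. Thus $\iota(\vec s_i/\sqrt d)=(u_i,0)+o(1)$. The claim follows because $\E\|\Pi_E\vec\xi_i\|^2\le C\dim E=o(d)$.
\end{proof}

Define $\Phi:\R^d\to\ell^2(\mathbb N_0^d)$, in multi-index notation, by
\[
\Phi(\vec\zeta)_\beta=e^{-\|\vec\zeta\|^2/\gamma}(2/\gamma)^{|\beta|/2}\vec\zeta^\beta/\sqrt{\beta!}\,.
\]
Then $\phi\otimes\Phi$ is a feature map for the kernel $\exp(-\|\cdot\|^2/\gamma)$ on $\mathcal U\oplus\R^d$, with values in $\mathcal H=\mathcal F\otimes\ell^2(\mathbb N_0^d)$. Its first and second derivatives along any unit vector have norms $\sqrt{2/\gamma}$ and $\sqrt{12}/\gamma$.

Let $\widehat{\vec\xi}_i$ be $\vec\xi_i$ with all entries of absolute value above $d^{1/10}$ set to zero, and let
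\[
f_i=(\phi\otimes\Phi)\big(\iota((\vec s_i+\widehat{\vec\xi}_i)/\sqrt d)\big).
\]
The probability that any entry is altered is $O(d^{-2})$. With probability one, the Gram matrix $K$ of the unit vectors $f_i$ therefore equals $K(\vec x_1,\ldots,\vec x_n)$ for all large $d$.

We identify a set $S\subset\{1,\ldots,d\}$ with its indicator multi-index, write $\vec e_S$ for the corresponding basis vector, and call $\mathcal F\otimes\vec e_S$ the \emph{block} $S$. Put $\Sigma=\sum_a\sigma_a^2$, $J=\lfloor\log d\rfloor$, and
\begin{align*}
\psi_S(\vec\xi)=\sqrt{|S|!}\prod_{a\in S}\frac{\xi_a}{\sqrt\Sigma},\qquad
w_S=|S|!\prod_{a\in S}\frac{\sigma_a^2}{\Sigma},\qquad
f_i^\circ=\sum_{|S|\le J}\psi_S(\vec\xi_i)\,\varphi_{|S|}(u_i)\otimes\vec e_S .
\end{align*}
The variables $\psi_S(\vec\xi_i)$ are orthogonal in $L^2$, with second moments $w_S$. For each $j$, the sum $\sum_{|S|=j}w_S$ is at most $1$ and tends to $1$, because $\max_a\sigma_a^2/\Sigma\le C/d$.

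\begin{lemma}\label{lem:feature}
{\rm(i)} Let $A$ be a deterministic operator and $h$ a deterministic vector, both of norm at most $1$. If $X$ is $\ip{f_i}{Af_i}$ or $\ip{f_i}{h}$, then $\Prob(|X-\E X|>y)\le C\exp(-cy^2d^{3/5})$ for all $y>0$.

{\rm(ii)} $\E\|f_i-f_i^\circ\|^2=o(1)$.
\end{lemma}
\begin{proof}
(i) We use Talagrand's inequality~\cite[Section~4.2]{Ledoux}. A convex function of independent variables in $[-M,M]$, with Lipschitz constant $M'$, deviates from its mean by more than $y$ with probability at most $C\exp(-cy^2/(MM')^2)$. As a function of $\vec\xi=\widehat{\vec\xi}_i$, the variable $X$ has gradient of norm at most $Cd^{-1/2}$ and Hessian of norm at most $C/d$. So $X$ is the difference of the convex functions $X+C\|\vec\xi\|^2/d$ and $C\|\vec\xi\|^2/d$. Apply the inequality to both, with $M=d^{1/10}$ and $M'=O(d^{-2/5})$.

(ii) By Lemma~\ref{lem:embed} and the Lipschitz property of the feature map, $f_i$ is within $o(1)$ of $\phi(u_i)\otimes\Phi(\vec\xi_i/\sqrt d)$ in $L^2$. Write $f_i^\circ=\phi(u_i)\otimes\Psi_i$. Since $\|\Phi\|=1$ and $\E\|\Psi_i\|^2\le1$, it suffices to show that the expectation of
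\[
\ip{\Psi_i}{\Phi(\vec\xi_i/\sqrt d)}=e^{-\theta/2-\|\vec\xi_i\|^2/(\gamma d)}\sum_{j\le J}\frac1{j!}\Big(\frac{2\theta\Sigma}{\gamma d}\Big)^{j/2}\sum_{|S|=j}\psi_S(\vec\xi_i)^2
\]
is at least $1-o(1)$. We have $2\Sigma/(\gamma d)\to\theta$. Along any sequence $i=i(d)$, we also have $\|\vec\xi_i\|^2/\Sigma\to1$ and $\max_a\xi_{ia}^2/\Sigma\to0$ in probability. So each inner sum tends to $1$ in probability. All terms are nonnegative, and Fatou's lemma gives the lower limit $e^{-\theta}\sum_j\theta^j/j!=1$.
\end{proof}

The mean $m_i^\circ$ of $f_i^\circ$ lies in the block $\emptyset$. Its covariance $C_i^\circ$ is block diagonal, with blocks $w_S\varphi_{|S|}(u_i)\varphi_{|S|}(u_i)^*$ for $1\le|S|\le J$. Let $\Pi$ be the projection onto the blocks with $k\le|S|\le J$, and put $A_i=\Pi C_i^\circ\Pi\preceq C_i^\circ$. In the notation of Section~\ref{sec:gram}, Lemma~\ref{lem:feature}(ii) gives
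\begin{align}\label{eq:close}
\|m_i-m_i^\circ\|+\|C_i-C_i^\circ\|_1+\|\E(\Pi f_i)(\Pi f_i)^*-A_i\|_1=o(1).
\end{align}

\begin{lemma}\label{lem:trace}
We have $\|A_i\|=O(d^{-k})=O(1/n)$. For uniformly bounded weights $t_1,\ldots,t_n\ge0$,
\[
\tr\Big(A_i\Big(I+\sum_jt_jA_j\Big)^{-1}\Big)=V\Big(u_i,\frac1n\sum_jt_j\varphi_k(u_j)\varphi_k(u_j)^*\Big)+o(1).
\]
\end{lemma}
\begin{proof}
For $|S|=q$ we have $w_S\le q!(C/d)^q$, and this bound decreases in $q\le J$ when $d$ is large. This proves the first claim. It also shows that $nw_S\to0$ uniformly for $k<|S|\le J$. A block with $|S|=q$ contributes
\[
w_S\Big\langle\varphi_q(u_i),\Big(I+nw_S\cdot\frac1n\sum_jt_j\varphi_q(u_j)\varphi_q(u_j)^*\Big)^{-1}\varphi_q(u_i)\Big\rangle
\]
to the trace. The blocks with $q>k$ thus contribute $\sum_{q>k}\|\varphi_q(u_i)\|^2+o(1)$. There are $(1+o(1))d^k/k!$ blocks with $q=k$, and the empirical distribution of the bounded numbers $d^kw_S/k!$ over them converges to the law of $W$. Since $k!\,n/d^k\to\alpha$, these blocks give the expectation in \eqref{eq:V}.
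\end{proof}

\subsection{Absence of eigenvalues below the limit}

\begin{lemma}\label{lem:lower}
With probability one, $\liminf\lambda_1\ge\Lambda$.
\end{lemma}
\begin{proof}
Fix a continuous $t>0$ and $0<\eta<1$. Apply Theorem~\ref{thm:gram} with $t_i=t(u_i)$ and $r=\lceil\log^3d\rceil$. Lemma~\ref{lem:feature}(i) gives \eqref{eq:hyp} with $\varepsilon=Cd^{-1/5}$ and $\delta=C\exp(-cd^{1/5})$. Indeed, its linear case bounds $\|C_i\|$, and handles $i\ne j$ after conditioning on $g_j$. For $i=j$, expand $g_i=f_i-m_i$. The error terms containing $\varepsilon$ and $\delta$ tend to zero, and the exceptional probabilities are summable in $d$. Hence $\lambda_1\ge b-2\eta-o(1)$ with probability one.

Let $B^\circ$ be defined like $B$, using $m_j^\circ$ and $C_j^\circ$. Both operators have norm at most $1$, so \eqref{eq:close} gives
\[
\|B-B^\circ\|_1\le\|B^{-1}-(B^\circ)^{-1}\|_1=o(n).
\]
On the range of $\Pi$, the block diagonal operator $B^\circ$ agrees with $(I+\sum_j(t_j+\eta)A_j)^{-1}$. By \eqref{eq:close}, Lemma~\ref{lem:trace} and Assumption~\ref{as:s},
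\begin{align}\label{eq:chain}
\tr(C_iB)\ge\tr(A_iB)-o(1)=\tr(A_iB^\circ)-o(1)=V(u_i,L_{t+\eta})-o(1).
\end{align}
Thus $\liminf\lambda_1\ge\min_u\{V(u,L_{t+\eta})-1/t(u)\}-2\eta$. Let $\eta\downarrow0$ along a sequence, and then let $t$ run through a maximizing sequence for \eqref{eq:Lambda}.
\end{proof}

\subsection{Limiting spectral distribution and convergence of the smallest eigenvalue}
The matching upper bound comes from the bulk of the spectrum. We find the bulk by the leave-one-out method used for sample covariance matrices~\cite{SB}.

\begin{lemma}\label{lem:bulk}
For each $x>0$, the equation
\begin{align}\label{eq:fixed}
\frac1{t(u)}=x+V(u,L_t)\qquad(u\in\mathcal M)
\end{align}
has a unique positive continuous solution $t_x$. There are probability measures $\mu_u$ on $[0,\infty)$, weakly continuous in $u$, such that
\begin{align}\label{eq:stieltjes}
t_x(u)=\int\frac{d\mu_u(\lambda)}{\lambda+x}.
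\end{align}
With probability one, the empirical distribution of the eigenvalues of $K$ converges weakly to $\mu=\int\mu_u\,d\pi(u)$.
\end{lemma}
\begin{proof}
\emph{Uniqueness.} Suppose that $t$ and $t'$ are solutions with $M=\max(t/t')>1$. Then $L_t\preceq ML_{t'}$, so $V(u,L_t)\ge V(u,L_{t'})/M$. Equation \eqref{eq:fixed} gives $1/t>1/(Mt')$ everywhere, contradicting the definition of $M$. By symmetry, $t=t'$.

\emph{An approximate equation.} Let $y_i=\Pi f_i$, let $K'$ be the Gram matrix of the $y_i$, and put
\[
G=(K'+xI)^{-1},\qquad R=x\Big(xI+\sum_jy_jy_j^*\Big)^{-1}.
\]
Define $R_i$ like $R$, with $y_i$ omitted. The Schur complement and Sherman--Morrison formulas give
\begin{align}\label{eq:loo}
G_{ii}=\frac1{x+\ip{y_i}{R_iy_i}},\qquad I=R+\sum_jG_{jj}\,y_jy_j^*R_j .
\end{align}
Each $R_j-R$ has rank at most one and norm at most $1$. Hence $\tr(A_iR)$ changes by $O(1/n)$ when one vector is omitted, and its variance is $O(1/n)$ by the Efron--Stein inequality. Set $t_i=1/(x+\E\tr(A_iR))$. Lemma~\ref{lem:feature}(i), applied conditionally on $R_i$, and \eqref{eq:close} now give $\E|G_{ii}-t_i|=o(1)$.

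Let $Q=(I+\sum_jt_jA_j)^{-1}$ and $Z=A_iQ$, so that $\|Z\|=O(1/n)$. Using independence and \eqref{eq:close}, we obtain
\[
\E\big[G_{jj}\ip{y_j}{R_jZy_j}\big]=t_j\E\tr(ZA_jR_j)+o(1/n)=t_j\E\tr(ZA_jR)+o(1/n).
\]
Multiply the second identity in \eqref{eq:loo} by $Z$ and take expected traces. The result is
\[
\tr(A_iQ)=\E\tr(ZQ^{-1}R)+o(1)=\E\tr(A_iR)+o(1).
\]
By Lemma~\ref{lem:trace}, therefore,
\[
\frac1{t_i}=x+V(u_i,L^{(d)})+o(1),\qquad L^{(d)}=\frac1n\sum_jt_j\varphi_k(u_j)\varphi_k(u_j)^* .
\]

\emph{Passage to the limit.} The functions $1/(x+V(\cdot,L^{(d)}))$ are equicontinuous, with values in $[1/(x+1),1/x]$. If they converge uniformly to $t$ along a subsequence, then $t_i=t(u_i)+o(1)$ and $L^{(d)}\to L_t$, so $t$ solves \eqref{eq:fixed}. The Arzel\`a--Ascoli theorem and uniqueness show that $t_x$ exists and that
\[
\E|G_{ii}-t_x(u_i)|=o(1).
\]
Given $u$, choose $i=i(d)\le n$ with $u_i\to u$. The expected spectral measure of $K'$ at the $i$th coordinate vector is a probability measure on $[0,\infty)$ with mean at most $1$. These measures are tight and their transforms converge to $t_x(u)$. They therefore converge to a probability measure $\mu_u$ that has mean at most $1$ and satisfies \eqref{eq:stieltjes}. Tightness and the continuity of $t_x$ make $\mu_u$ weakly continuous in $u$.

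\emph{The blocks of low degree.} Given $\varepsilon>0$, compactness provides a finite dimensional space $\mathcal F_0\subset\mathcal F$ within distance $\varepsilon$ of all $\varphi_j(u)$ with $j<k$ and $u\in\mathcal M$. The sum of the spaces $\mathcal F_0\otimes\vec e_S$ over $|S|<k$ has dimension $O(d^{k-1})=o(n)$. Decompose $\mathcal H$ into the range of $\Pi$, this sum, and their orthogonal complement. Correspondingly $K=K'+K''+K'''$, with all terms positive semidefinite. Here $K''$ has rank $o(n)$, and $\E\tr K'''\le(k\varepsilon^2+o(1))n$ by Lemma~\ref{lem:feature}(ii). As $\varepsilon$ is arbitrary,
\[
\frac1n\E\tr(K+xI)^{-1}\to\int t_x\,d\pi=\int\frac{d\mu(\lambda)}{\lambda+x}.
\]

\emph{Almost sure convergence.} Changing one $f_i$ changes $n^{-1}\tr(K+xI)^{-1}$ by at most $2/(nx)$. For those $d$ with $n\ge d^{1/10}$, the bounded differences inequality gives summable deviation probabilities. For those with $n<d^{1/10}$, two applications of Lemma~\ref{lem:feature}(i) give $\max_{i,j}|K_{ij}-\E K_{ij}|\le2d^{-1/5}$, and so $\|K-\E K\|\le2d^{-1/10}$, outside events of summable probability. Thus the normalized traces converge with probability one for all rational $x>0$. This proves the weak convergence.
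\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:s}--\ref{as:n}, the smallest eigenvalue of $K(\vec x_1,\ldots,\vec x_n)$ satisfies
\begin{align*}
\lim_{d\to\infty}\lambda_1=\Lambda=p_k\,e_k(\alpha)+\sum_{j>k}p_j\qquad\text{with probability one.}
\end{align*}
Moreover, $\Lambda$ is the left end of the support of the limiting spectral distribution $\mu$. If $\alpha=0$, then $\Lambda=\sum_{j\ge k}p_j$ and $\mu$ is the point mass at $\Lambda$.
\end{theorem}
\begin{proof}
Let $\lambda_-=\min\operatorname{supp}\mu$. Lemmas~\ref{lem:lower} and~\ref{lem:bulk} give $\Lambda\le\liminf\lambda_1\le\limsup\lambda_1\le\lambda_-$ with probability one. It remains to show that $\lambda_-\le\Lambda$.

The set of $u$ for which $\mu_u$ is supported in $[\lambda_-,\infty)$ is closed and has full $\pi$-measure, so it is all of $\mathcal M$. Formula \eqref{eq:stieltjes} therefore defines a positive continuous function $t_x$ for every $x>-\lambda_-$, and $x\mapsto t_x$ is real analytic in the uniform norm. Since $W$ is bounded and $I+\alpha WL_{t_x}\succeq I$, both sides of \eqref{eq:fixed} with $t=t_x$ are real analytic on $(-\lambda_-,\infty)$. They agree for $x>0$, and hence on the whole interval. Using $t_x$ in \eqref{eq:Lambda} gives $\Lambda\ge-x$. Now let $x\downarrow-\lambda_-$.

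For $\alpha=0$, equation \eqref{eq:fixed} reads $1/t=x+\sum_{j\ge k}p_j$, which gives the last claim.
\end{proof}

\begin{remark}
Suppose that a group of isometries preserving $\pi$ acts transitively on $\mathcal M$, as for the uniform distribution on a circle or sphere. By uniqueness, $t_x$ is then constant in $u$, and the proof shows that constant $t$ suffice:
\[
e_k(\alpha)=\sup_{t>0}\Big\{\E\sum_j\frac{W\kappa_j}{1+\alpha tW\kappa_j}-\frac1t\Big\}.
\]
With no signal and equal variances, this is the Marchenko--Pastur edge $(1-\sqrt\alpha)_+^2$. For $k=1$ it agrees with the linearization in~\cite{KarouiSpec}.
\end{remark}

\section{Sharp condition for strong consistency in a model with partial noise}\label{sec:partial}
Suppose that, besides the $n$ noisy vectors, we observe $\ell\ge0$ distinct deterministic vectors without noise. List these first, and divide the kernel matrix of all $\ell+n$ vectors into blocks $K_{11},K_{12},K_{21},K_{22}$. The $\ell\times\ell$ block $K_{11}$ is positive definite, and $K_{22}=K(\vec x_1,\ldots,\vec x_n)$. Let $\tau_1$ be the smallest eigenvalue of $K_{22}-K_{21}K_{11}^{-1}K_{12}$, with $\tau_1=\lambda_1$ if $\ell=0$. The estimator of~\cite{Aishima} is $\widetilde K(\tau_1)$, where
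\[
\widetilde K(\tau)=\begin{bmatrix}K_{11}&(1-\tau)^{-1/2}K_{12}\\(1-\tau)^{-1/2}K_{21}&(1-\tau)^{-1}(K_{22}-I)+I\end{bmatrix}.
\]

\subsection{Asymptotic analysis of the Schur complement}

\begin{theorem}\label{thm:schur}
Let Assumptions~\ref{as:s}--\ref{as:n} hold. Suppose that $\ell=o(d^k)$, or that the noiseless vectors span a subspace of dimension $o(d)$. Then $\tau_1\to\Lambda$ with probability one.
\end{theorem}
\begin{proof}
The Schur complement is at most $K_{22}$, so $\limsup\tau_1\le\Lambda$. With probability one it equals, for large $d$, the Gram matrix of the vectors $(I-\Pi_0)f_i$. Here $\Pi_0$ is the deterministic projection onto the span of the $\ell$ noiseless feature vectors. We repeat the proof of Lemma~\ref{lem:lower} for projected vectors. Lemma~\ref{lem:feature}(i) still gives \eqref{eq:hyp}, so only \eqref{eq:chain} needs checking.

Suppose first that $\ell=o(d^k)$. The quantity $\tr(C_iB)$ is replaced by $\tr(C_iB')$, where
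\[
B'=\big(I+(I-\Pi_0)(B^{-1}-I)(I-\Pi_0)\big)^{-1}-\Pi_0 .
\]
We have $0\preceq B'\preceq I$, and $B'-B$ has rank at most $3\ell$. Hence
\[
\tr(C_iB')\ge\tr(A_iB')-o(1)\ge\tr(A_iB)-3\ell\|A_i\|-o(1)=\tr(A_iB)-o(1),
\]
and the rest of \eqref{eq:chain} is unchanged.

In the second case, take $E_0$ in Lemma~\ref{lem:embed} to be the span of the noiseless vectors. Since $\Phi(0)=\vec e_\emptyset$, their features lie in the block $\emptyset$. Projecting out this entire block can only decrease the Gram matrix. It amounts to replacing $\varphi_0$ by zero, which changes neither $A_i$ nor $V$. So \eqref{eq:chain} holds again.
\end{proof}

\subsection{Range of consistency and a modified estimator}
We call an estimator strongly consistent if, with probability one, its largest entrywise distance from the kernel matrix of the $\ell+n$ signals tends to zero.

\begin{corollary}\label{cor:consistent}
Let Assumptions~\ref{as:s}--\ref{as:c} hold, with $n\to\infty$ and $\ell+n$ bounded by a power of $d$. Suppose that the noiseless vectors, if there are any, span a subspace of dimension $o(d)$. Then $\widetilde K(\tau_1)$ is strongly consistent if and only if $n=o(d)$.
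\end{corollary}
\begin{proof}
Rosenthal's moment inequality and the Borel--Cantelli lemma give the following with probability one, uniformly in $i\ne j$:
\[
\|\vec\xi_i\|^2/d\to\bar\sigma^2,\qquad \vec\xi_i^\top\vec\xi_j/d\to0,\qquad |\vec\xi_i^\top\vec h|\le d^{1/4}\|\vec h\|\ \text{ for large }d.
\]
Here $\vec h$ ranges over the polynomially many differences of two signals. Expand the squared distances, and note that $\exp(-(\|\vec h\|^2+O(d^{1/4}\|\vec h\|))/c_d)=\exp(-\|\vec h\|^2/c_d)+o(1)$ uniformly in $\vec h$. Up to a uniform $o(1)$, the noise thus multiplies the entries of $K_{12}$ by $p_0^{1/2}$ and the off-diagonal entries of $K_{22}$ by $p_0$. The entries of $K(\vec s_1,\ldots,\vec s_n)$ are bounded away from zero. So strong consistency is equivalent to $\tau_1\to1-p_0$ with probability one.

If $n=o(d)$, this convergence is Theorem~\ref{thm:schur} with $(k,\alpha)=(1,0)$. Otherwise some subsequence satisfies Assumption~\ref{as:n} with $(k,\alpha)\ne(1,0)$. Along it, $\tau_1\to\Lambda<1-p_0$ by Proposition~\ref{prop:e}.
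\end{proof}

So rank deficiency is unnecessary once $n\to\infty$, but too many samples destroy consistency. The estimated off-diagonal entries between noisy vectors are then too small by the factor $p_0/(1-\Lambda)$. The staircase also shows how to avoid this.

\vspace{10pt}
\noindent
[Modified estimator]
\begin{itemize}
\item Keep the first $n_0=\min\{n,\lfloor\sqrt d\rfloor\}$ noisy vectors.
\item Let $\widehat\tau$ be the smallest eigenvalue of their kernel matrix.
\item Return $\widetilde K(\widehat\tau)$, formed from all $\ell+n$ vectors.
\end{itemize}

Theorem~\ref{thm:main} gives $\widehat\tau\to1-p_0$. By the proof of Corollary~\ref{cor:consistent}, this estimator is strongly consistent for every polynomial growth of $n\to\infty$ and $\ell$, with no condition on the span of the noiseless vectors. Corrections that do not use eigenvalues are studied in~\cite{LCK,LKL}.

\section{Extension to other radial kernels and unequal noise levels}\label{sec:radial}
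By Schoenberg's theorem~\cite{Schoenberg}, a continuous radial kernel with diagonal $1$ is positive definite in every dimension exactly when it has the form
\begin{align}\label{eq:mix}
\int_{[0,\infty)}\exp\left(-\omega\|\vec x-\vec x'\|^2/c_d\right)d\nu(\omega)
\end{align}
for a probability measure $\nu$. This class contains the Mat\'ern and inverse multiquadric kernels. We fix $\nu$, and we also let each vector have its own deterministic noise level:
\[
\vec x_i=\vec s_i+\rho_i\vec\xi_i,\qquad\rho_i\ge0 .
\]
In Assumption~\ref{as:s}, $\pi$ now denotes the limiting distribution of the pairs $(u_i,\rho_i)$. Its compact support $\mathcal M\subset\mathcal U\times[0,\infty)$ contains all these pairs. Write $p_j(y)=e^{-y}y^j/j!$, and define $\varphi_j(u,\rho)\in L^2(\nu;\mathcal F)$ by
\[
\varphi_j(u,\rho)(\omega)=\sqrt{p_j(\omega\rho^2\theta)}\ \phi(\sqrt\omega\,u).
\]

\begin{theorem}\label{thm:radial}
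In this setting, under Assumptions~\ref{as:s}--\ref{as:n}, the smallest eigenvalue of the matrix of the kernel \eqref{eq:mix} converges with probability one to the number $\Lambda$ defined by \eqref{eq:V} and \eqref{eq:Lambda} with these $\varphi_j$. For $\alpha=0$,
\[
\Lambda=\min_{(u,\rho)\in\mathcal M}\int\sum_{j\ge k}p_j(\omega\rho^2\theta)\,d\nu(\omega).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:embed} holds with $\rho_i\vec\xi_i$ in place of $\vec\xi_i$. The feature vectors are now
\[
f_i(\omega)=(\phi\otimes\Phi)\big(\sqrt\omega\,\iota((\vec s_i+\rho_i\widehat{\vec\xi}_i)/\sqrt d)\big).
\]
After Lemma~\ref{lem:feature}, the proof of convergence in Section~\ref{sec:main} uses only that the $\varphi_j$ are continuous and that $\sum_j\|\varphi_j\|^2$ converges uniformly to $1$. Both hold here, the second by Dini's theorem. So we need only examine Lemma~\ref{lem:feature}.

For fixed $\omega$, the proof of part (ii) applies with $\theta$ replaced by $\omega\rho_i^2\theta$, uniformly in the bounded numbers $\rho_i$. The expected squared error is at most $4$, so dominated convergence gives (ii). If $\nu$ has bounded support, the derivative bounds used in part (i) hold too, and the theorem follows.

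For general $\nu$, restrict the features to $\omega\le\Omega$. This decreases the Gram matrix, and it moves each $f_i$ by $\nu((\Omega,\infty))^{1/2}$ in norm. For fixed $t$, the corresponding functions $V(\cdot,L_t)$ converge uniformly as $\Omega\to\infty$. Lemma~\ref{lem:lower} therefore follows from the case of bounded support. Lemma~\ref{lem:bulk} uses part (i) only for two conclusions: bounded quadratic forms of $f_i$ are within $o(1)$ of their means in $L^1$, and $n^{-1}\tr(K+xI)^{-1}$ is almost surely within $o(1)$ of its mean. Both survive a uniform approximation of the $f_i$. The proof of Theorem~\ref{thm:main} then applies.
\end{proof}

For example, take the kernel $(1+\|\vec x-\vec x'\|^2/c_d)^{-1}$ and all $\rho_i=1$. The staircase is then geometric, with $\lambda_1\to(\theta/(1+\theta))^k$ for $d^{k-1}\ll n\ll d^k$.

\section{Conclusion}\label{sec:conclusion}
We have determined the limits of the smallest eigenvalue and of the spectral distribution of the Gaussian kernel matrix of noisy data, for every polynomial relation between sample size and dimension. This settles the case $n\to\infty$ raised in~\cite{Aishima}. Under the conditions of Corollary~\ref{cor:consistent}, the estimators proposed there need no rank deficiency, and they are strongly consistent exactly when the number of noisy vectors is $o(d)$. The step that excludes outlying eigenvalues is Theorem~\ref{thm:gram}, which does not involve kernels and applies to other Gram matrices as well. We have assumed that the noise has moments of all orders, and we have not obtained rates of convergence or the fluctuations of $\lambda_1$.

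\begin{thebibliography}{99}

\bibitem{Aishima} K.~Aishima, Asymptotic analysis of the Gaussian kernel matrix for partially noisy data in high dimensions, arXiv:2602.09762.

\bibitem{BaiYin} Z.~D. Bai and Y.~Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, Ann. Probab. 21 (1993).

\bibitem{BBvH} A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel, Matrix concentration inequalities and free probability, Invent. Math. 234 (2023).

\bibitem{BvH} T.~Brailovskaya and R.~van Handel, Universality and sharp matrix concentration inequalities, Geom. Funct. Anal. 34 (2024).

\bibitem{CT} D.~Chafa\"i and K.~Tikhomirov, On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence, Probab. Theory Related Fields 170 (2018).

\bibitem{DH} L.~Decreusefond and H.~Halconruy, Malliavin and Dirichlet structures for independent random variables, Stochastic Process. Appl. 129 (2019).

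\bibitem{DingWu} X.~Ding and H.-T. Wu, Impact of signal-to-noise ratio and bandwidth on graph Laplacian spectrum from high-dimensional noisy point cloud, IEEE Trans. Inform. Theory 69 (2023).

\bibitem{DLMY} S.~Dubova, Y.~M. Lu, B.~McKenna and H.-T. Yau, Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime, arXiv:2310.18280.

\bibitem{KarouiSpec} N.~El Karoui, The spectrum of kernel random matrices, Ann. Statist. 38 (2010).

\bibitem{KarouiInfo} N.~El Karoui, On information plus noise kernel random matrices, Ann. Statist. 38 (2010).

\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari, Linearized two-layers neural networks in high dimension, Ann. Statist. 49 (2021).

\bibitem{KNH} D.~Kogan, S.~Nandy and J.~Huang, Extremal eigenvalues of random kernel matrices with polynomial scaling, arXiv:2410.17515.

\bibitem{LCK} B.~Landa, R.~R. Coifman and Y.~Kluger, Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise, SIAM J. Math. Data Sci. 3 (2021).

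\bibitem{Ledoux} M.~Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, 2001.

\bibitem{Lehner} F.~Lehner, Computing norms of free operators with matrix coefficients, Amer. J. Math. 121 (1999).

\bibitem{LKL} K.~Li, Y.~Kluger and B.~Landa, Recovering the Euclidean geometry of high-dimensional data under heterogeneous noise, arXiv:2507.18520.

\bibitem{LRZ} T.~Liang, A.~Rakhlin and X.~Zhai, On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels, arXiv:1908.10292.

\bibitem{LuYau} Y.~M. Lu and H.-T. Yau, An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings, arXiv:2205.06308.

\bibitem{MMM} S.~Mei, T.~Misiakiewicz and A.~Montanari, Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration, Appl. Comput. Harmon. Anal. 59 (2022).

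\bibitem{Mis} T.~Misiakiewicz, Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression, arXiv:2204.10425.

\bibitem{PvH} E.~Parmaksiz and R.~van Handel, Computing extreme singular values of free operators, preprint, 2025.

\bibitem{Schoenberg} I.~J. Schoenberg, Metric spaces and completely monotone functions, Ann. of Math. 39 (1938).

\bibitem{SB} J.~W. Silverstein and Z.~D. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, J. Multivariate Anal. 54 (1995).

\end{thebibliography}

\end{document}
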